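# The Error Exponent of Adaptive Data Analysis via the Conditional Information Density

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mechanism holding $n$ independent samples must answer $k$ adaptively chosen statistical queries to accuracy $\alpha$, and may fail with probability $\delta$. In the best known guarantees for fixed $\alpha$ and $k\gg n$, the costs of adaptivity and confidence multiply: the number of samples is of order $\sqrt{k\log(1/\delta)}$. We show that these costs add. Specifically, $100(\sqrt k+\log(6/\delta))/\alpha^2$ samples suffice, which for fixed small $\alpha$ is order-optimal jointly in $k$ and $\delta$. We also determine the error exponent exactly. For every $\alpha\in(0,1/2)$ and every $k=o(n^2)$, the smallest achievable failure probability is $(1-4\alpha^2)^{n/2}e^{o(n)}$, the same as for a single query. Both results follow from a new tail bound on the conditional information density of algorithms whose likelihood is log-concave in the variable that selects the data from a supersample.

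## I. Introduction

A statistical query is a function $q:\mathcal Z\to[0,1]$ on an instance space $\mathcal Z$. Its population value under a distribution $P$ is $L_P(q)=\mathbb E_P[q(Z)]$. Its empirical value on data $\mathbf Z=(Z_1,\dots,Z_n)$, drawn independently from $P$, is $L_{\mathbf Z}(q)=\frac1n\sum_i q(Z_i)$.

In adaptive data analysis, a *mechanism* that knows $\mathbf Z$ but not $P$ interacts with an *analyst* for $k$ rounds. In round $t$, the analyst chooses a query $q_t$ on the basis of the earlier answers, and the mechanism returns an answer $A_t$. The analyst may know $P$ and is computationally unbounded. The optimal failure probability is

$$
\delta^*(n,k,\alpha)=\sup_{\mathcal Z}\ \inf_{\text{mechanism}}\ \sup_{P,\ \text{analyst}}\ \mathbb P\Big[\max_{t\le k}|A_t-L_P(q_t)|>\alpha\Big].
$$

The sample complexity $n^*(k,\alpha,\delta)$ is the smallest $n$ for which $\delta^*(n,k,\alpha)\le\delta$.

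For queries fixed in advance, $O((\log k+\log(1/\delta))/\alpha^2)$ samples suffice. The number of queries and the confidence are paid for separately, and the failure probability decays exponentially in $n$. This paper asks whether these two properties survive adaptivity.

*Prior Work.* The problem was introduced by Dwork *et al.* [1] and by Hardt and Ullman [2]. The strongest high-probability guarantees combine a differentially private mechanism with a transfer theorem [3], [4]. Using bounded noise, Dagan and Kur [5, Cor. 1.3] obtained

$$
n^*(k,\alpha,\delta)=O\Big(\frac{\sqrt{k\log(1/(\alpha\delta))}}{\alpha^2}\Big) \tag{1}
$$

when $\log(1/(\alpha\delta))$ is smaller than $k$ by a polylogarithmic factor. To our knowledge, this is the best available joint dependence on $k$ and $\delta$, and [5] describes the dependence on both parameters as optimal. The product $\sqrt{k\log(1/\delta)}$ is indeed unavoidable when $\delta$ is the additive parameter of differential privacy [6]. Blanc's subsampling mechanism [7] has a slightly worse dependence on $k$ and $\delta$. For fixed $\alpha$, (1) gives a failure probability of $\exp(-\Omega(n^2/k))$, so it guarantees no positive exponent once $k/n\to\infty$.

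A second line of work controls the information that the answers reveal. Bounds based on description length, or on the max-information of pure differential privacy [8], have an additive confidence term but require $k=O(n)$. Rogers *et al.* [9] extended max-information bounds to approximate differential privacy, where they inherit its dependence on $\delta$. Mutual-information bounds [10], [11] reach nearly $n^2$ queries, but control the error only on average. Lampert *et al.* [12] recently bounded the approximate max-information of Gaussian mechanisms. Gaussian noise, however, must have variance $O(1/n)$ if it is to exceed $\alpha$ only with exponentially small probability.

On the converse side, Steinke and Ullman [13] showed that $O(n^2)$ queries defeat every mechanism. Together with the bound for a single query, this gives $n^*=\Omega(\sqrt k+\log(1/\delta))$ for fixed small $\alpha$. The gap to (1) is polynomial: it is a factor $k^{1/4}$ at $\delta=e^{-\sqrt k}$. Nissim *et al.* [14] proved the bound $\Omega(\sqrt k/\alpha^2)$ for mechanisms that also satisfy post hoc generalization. The dependence on $\alpha$ for unrestricted mechanisms at moderate confidence is a separate question [15], [16], which we do not resolve here.

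Our starting point is the work of Hellström and Durisi [17] on single-draw generalization bounds. They used the conditional mutual information (CMI) setting of Steinke and Zakynthinou [18], in which the data are selected at random from a larger supersample. By means of the strong converse lemma of hypothesis testing, they showed that the tail of the *conditional information density* governs the dependence on $\delta$, and that any auxiliary distribution may serve as the reference in this density. They did not consider adaptive queries, and their bound takes the tail as given.

*Contributions.* We close the gap described above. First, we prove that

$$
n^*(k,\alpha,\delta)\le\Big\lceil \frac{100}{\alpha^2}\Big(\sqrt k+\log\frac6\delta\Big)\Big\rceil
$$

for all values of the parameters (Theorem 3). Hence $n^*=\Theta(\sqrt k+\log(1/\delta))$ for fixed small $\alpha$. Second, we prove that

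$$
\lim_{n\to\infty}-\frac1n\log\delta^*(n,k_n,\alpha)=E(\alpha):=\frac12\log\frac1{1-4\alpha^2} \tag{2}
$$

whenever $1\le k_n=o(n^2)$ (Theorem 4). The mechanisms add independent bounded noise to the empirical values and, for (2), apply a fixed scalar map to the result.

The proofs rest on the following observation. Once the supersample and the whole transcript are fixed, every query is fixed too, and its empirical value is an affine function of the selector. With log-concave noise, the likelihood of the transcript therefore extends to a log-concave function on a Euclidean space, whatever the analyst does. As the reference distribution, we use the law of the transcript when the selector is replaced by a Gaussian vector. Convexity then bounds the tail of the conditional information density in terms of a local quantity, which we call the curvature (Theorem 1). The curvature is in turn dominated by a sum of independent random variables that do not involve the queries (Theorem 2).

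## II. Preliminaries

This section fixes the setting, defines the quantities that appear in the bounds, and collects the known results that we use. Logarithms are natural, $\|\cdot\|$ is the Euclidean norm, and all maps are assumed measurable. In the upper bounds, we condition on the analyst's private randomness and thus take the analyst to be deterministic.

*The CMI Setting.* We use a supersample with $K\ge2$ columns, as in [19]. Let $\tilde{\mathbf Z}=(\tilde Z_{ij})_{i\le n,\,j\le K}$ have independent entries with law $P$. Let $J_1,\dots,J_n$ be uniform on $\{1,\dots,K\}$, independent of each other and of $\tilde{\mathbf Z}$, and set $Z_i=\tilde Z_{iJ_i}$. A randomized algorithm maps $\mathbf Z$ to an output $W$. The unselected entries are then i.i.d. with law $P$ and independent of $(W,\mathbf Z,J_1,\dots,J_n)$.

We encode the selection by the vector $\mathbf S\in\mathbb R^{nK}$ with entries

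$$
S_{ij}=\sqrt2\,\big(1\{J_i=j\}-1/K\big).
$$

For $x\in\mathbb R^{nK}$ with rows $x_i$, the contribution of row $i$ to $\langle x,\mathbf S\rangle$ has mean zero. It lies in an interval of length $\sqrt2(\max_jx_{ij}-\min_jx_{ij})\le2\|x_i\|$. Hoeffding's lemma therefore gives

$$
\mathbb E\,e^{\langle x,\mathbf S\rangle}\le e^{\|x\|^2/2}. \tag{3}
$$

For a query $q$, let $\bar q$ be its average over the supersample, and let $d_q\in\mathbb R^{nK}$ have entries $(q(\tilde Z_{ij})-1/2)/(\sqrt2\,n)$. Then

$$
L_{\mathbf Z}(q)=\bar q+\langle d_q,\mathbf S\rangle,\qquad \|d_q\|^2\le\frac K{8n}. \tag{4}
$$

*Information Measures.* We call the algorithm *log-concave* if there is a finite function $f(w\mid\tilde{\mathbf z},\theta)\ge0$, defined for all $\theta\in\mathbb R^{nK}$, with the following properties.

1. For each $(\tilde{\mathbf z},\theta)$, it is a probability density in $w$ with respect to a fixed $\sigma$-finite measure $\nu$.
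2. If $\theta$ is a possible value of $\mathbf S$, it is the density of $W$ given $\tilde{\mathbf Z}=\tilde{\mathbf z}$ and $\mathbf S=\theta$.
3. For each $(w,\tilde{\mathbf z})$, it is log-concave in $\theta$.

We suppress $\tilde{\mathbf z}$ from the notation. Fix $a\ge2$, and let $G\sim\mathcal N(0,2aI_{nK})$ be independent of everything else. The reference density and the corresponding conditional information density are

$$
g(w)=\mathbb E_G f(w\mid G),\qquad \jmath=\log\frac{f(W\mid\mathbf S)}{g(W)},
$$

where $\jmath=\infty$ if $g(W)=0$. When $f(w\mid s)>0$, define

$$
R_{w,s}(v)=\frac{\sqrt{f(w\mid s+v)\,f(w\mid s-v)}}{f(w\mid s)},\qquad \kappa(w,s)=-\log\mathbb E_G R_{w,s}(G).
$$

Log-concavity implies that $R_{w,s}\le1$, so $\kappa(w,s)\in[0,\infty]$. We call $\kappa=\kappa(W,\mathbf S)$ the *curvature*. Terms of $\log f$ that are affine in $\theta$ do not contribute to it.

*Useful Results.* The first lemma is the change of measure on which the tail bounds of [17] are based.

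**Lemma 1 (Strong converse).** Let $\mathbb P$ and $\mathbb Q$ have densities $f_1$ and $f_0$ with respect to a common measure. For every event $\mathcal E$ and every $\gamma\in\mathbb R$,

$$
\mathbb P[\mathcal E]\le\mathbb P[f_1>e^\gamma f_0]+e^\gamma\,\mathbb Q[\mathcal E].
$$

This follows by splitting $\mathcal E$ according to whether $f_1>e^\gamma f_0$, so no absolute continuity is needed.

We also use Prékopa's theorem [20], which implies that the convolution of a bounded log-concave function with a Gaussian density is log-concave. The next lemma is Šidák's inequality [21]. It is usually stated for indicators of intervals, and the form below follows by integrating over level sets.

**Lemma 2 (Šidák).** Let $(u_1,\dots,u_k)$ be a centered Gaussian vector with arbitrary covariance, and let $\phi_t:[0,\infty)\to[0,1]$ be nonincreasing. Then

$$
\mathbb E\prod_t\phi_t(|u_t|)\ge\prod_t\mathbb E\,\phi_t(|u_t|).
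$$

The last result is the information-theoretic attack of [13, Thm. 1.2 and Sec. 3.6]. We use it only to assess tightness in $k$.

**Lemma 3 (Steinke and Ullman).** There are universal constants $\alpha_0,\delta_0\in(0,1/8)$ and $c_0>0$ such that $\delta^*(n,k,\alpha_0)>\delta_0$ whenever $k\ge c_0n^2$.

## III. Generalization Bounds for Log-Concave Algorithms

### A. The Tail of the Conditional Information Density

The following theorem underlies all of our upper bounds. It shows that $\jmath$ rarely exceeds a constant multiple of the curvature, and that the excess decays exponentially at a rate that we are free to choose.

**Theorem 1.** For every log-concave algorithm and all $K\ge2$, $a\ge2$, $r\ge0$, and $\gamma\in\mathbb R$,

$$
\mathbb P[\jmath>\gamma]\le\mathbb P[\kappa>r]+2\,(4e^{2r})^a\,e^{-(a-1)\gamma}. \tag{5}
$$

*Proof:* Fix $\tilde{\mathbf z}$ and $w$ with $g(w)>0$, and let $h(\theta)=f(w\mid\theta)/g(w)$. Then $h$ is log-concave and $\mathbb E\,h(G)=1$. We first show that, for all $x>0$,

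$$
P_{\mathbf S}\big[h(\mathbf S)\ge x,\ \kappa(w,\mathbf S)\le r\big]\le(4e^{2r}/x)^a, \tag{6}
$$

where $P_{\mathbf S}$ is the unconditional law of the selector. Let

$$
\varphi(\theta)=\min\{h(\theta)/x,\,1\},\qquad H(\theta)=\mathbb E\,\varphi(\theta+G).
$$

The function $\varphi$ is bounded and log-concave, so $H$ is continuous and log-concave. Moreover, $H(0)\le1/x$.

Suppose that $h(s)\ge x$ and $\kappa(w,s)\le r$. For each $v$, the larger of $h(s+v)$ and $h(s-v)$ is at least $xR_{w,s}(v)$. Since $R_{w,s}\le1$, it follows that

$$
\varphi(s+v)+\varphi(s-v)\ge R_{w,s}(v).
$$

Setting $v=G$ and averaging, we find that $2H(s)\ge e^{-r}$. Thus $s$ belongs to the closed convex set

$$
\mathcal D=\{\theta:H(\theta)\ge e^{-r}/2\}.
$$

If $\mathcal D$ is empty, (6) is trivial. Otherwise, let $\theta_0$ be its point of smallest norm. A Gaussian change of measure, the Cauchy–Schwarz inequality, and $\varphi^2\le\varphi$ give

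$$
\frac{e^{-r}}2\le H(\theta_0)=\mathbb E\Big[\varphi(G)\exp\Big(\frac{\langle\theta_0,G\rangle}{2a}-\frac{\|\theta_0\|^2}{4a}\Big)\Big]\le H(0)^{1/2}\exp\Big(\frac{\|\theta_0\|^2}{4a}\Big).
$$

Since $H(0)\le1/x$, this yields $e^{-\|\theta_0\|^2/2}\le(4e^{2r}/x)^a$. By convexity, every $\theta\in\mathcal D$ satisfies $\langle\theta_0,\theta\rangle\ge\|\theta_0\|^2$. Markov's inequality and (3) therefore give $P_{\mathbf S}[\mathcal D]\le e^{-\|\theta_0\|^2/2}$, which proves (6).

Integrating the tail bound (6), we obtain

$$
\begin{aligned}
\mathbb E_{P_{\mathbf S}}\big[h(\mathbf S)\,1\{h(\mathbf S)>e^\gamma,\ \kappa(w,\mathbf S)\le r\}\big]
&\le(4e^{2r})^a\Big(e^{-(a-1)\gamma}+\int_{e^\gamma}^\infty x^{-a}\,dx\Big)\\
&\le2\,(4e^{2r})^a e^{-(a-1)\gamma}.
\end{aligned} \tag{7}
$$

If instead $g(w)=0$, then $f(w\mid\cdot)$ vanishes Lebesgue-almost everywhere, so $\kappa(w,s)=\infty$ wherever it is defined. Such $w$ do not contribute to the event $\{\kappa\le r\}$. Hence, integrating the left-hand side of (7) against $g(w)\,\nu(dw)$ and averaging over $\tilde{\mathbf Z}$ gives exactly $\mathbb P[\jmath>\gamma,\ \kappa\le r]$. This establishes (5). ∎

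It is essential that $G$ has a larger variance than the sub-Gaussian variance parameter of $\mathbf S$ in (3). This is what makes the exponent in (6) exceed one, so that the integral in (7) converges.

### B. Single-Draw Generalization Error Bounds

We now insert Theorem 1 into the strong converse lemma, following [17]. For a set $\mathcal E$ of triples $(w,\tilde{\mathbf z},s)$, its *fibers* are the sets $\{s:(w,\tilde{\mathbf z},s)\in\mathcal E\}$.

**Corollary 1.** In the setting of Theorem 1, suppose that every fiber of $\mathcal E$ has $P_{\mathbf S}$-probability at most $\beta$, where $\beta>0$. Then

$$
\mathbb P[\mathcal E]\le\mathbb P[\kappa>r]+12\,e^{2r}\beta^{1-1/a}. \tag{8}
$$

*Proof:* Let $\mathbb Q$ be the law under which $(\tilde{\mathbf Z},\mathbf S)$ has its usual distribution and $W$ has conditional density $g$. Under $\mathbb Q$, the selector is independent of $(W,\tilde{\mathbf Z})$, so $\mathbb Q[\mathcal E]\le\beta$. Apply Lemma 1 and (5) with $e^\gamma=4e^{2r}\beta^{-1/a}$. The last term of (5) equals $8e^{2r}\beta^{1-1/a}$, and $e^\gamma\beta=4e^{2r}\beta^{1-1/a}$. ∎

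**Corollary 2.** Let $K=a=2$, and suppose that the output $W$ of a log-concave algorithm determines queries $q_1,\dots,q_\ell$. For all $r\ge0$ and $\epsilon>0$,

$$
\mathbb P\Big[\max_{t\le\ell}|L_{\mathbf Z}(q_t)-L_P(q_t)|>\epsilon\Big]\le\mathbb P[\kappa>r]+19\,\ell\,e^{2r-n\epsilon^2/8}. \tag{9}
$$

*Proof:* Let $\mathbf Z'$ consist of the unselected entries. It corresponds to the selector $-\mathbf S$, so (4) gives $L_{\mathbf Z}(q)-L_{\mathbf Z'}(q)=2\langle d_q,\mathbf S\rangle$ with $\|d_q\|^2\le1/(4n)$. Let $\mathcal E$ be the event that $|L_{\mathbf Z}(q_t)-L_{\mathbf Z'}(q_t)|>3\epsilon/4$ for some $t$. By (3) and the union bound, its fibers have probability at most

$$
2\ell e^{-9n\epsilon^2/32}\le2\ell e^{-n\epsilon^2/4}.
$$

Corollary 1 then gives $\mathbb P[\mathcal E]\le\mathbb P[\kappa>r]+12\sqrt{2\ell}\,e^{2r-n\epsilon^2/8}$.

Since $\mathbf Z'$ is independent of $W$, Hoeffding's inequality shows that $\max_t|L_{\mathbf Z'}(q_t)-L_P(q_t)|>\epsilon/4$ has probability at most $2\ell e^{-n\epsilon^2/8}$. The claim follows from the triangle inequality and $12\sqrt2+2<19$. ∎

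**Remark 1 (Gaussian noise).** The curvature is easiest to evaluate for Gaussian noise. Suppose that round $t$ releases the empirical mean of an adaptively chosen vector-valued function of norm at most one, plus $\mathcal N(0,\sigma_t^2I)$ noise with $\sigma_t$ fixed in advance. Full-batch noisy gradient descent with clipped gradients is an example. For $K=a=2$, the empirical mean is affine in $\mathbf S$, with a matrix $D_t$ satisfying $\|D_t\|_F^2\le1/n$. Then $R_{w,s}(v)=\exp(-\sum_t\|D_tv\|^2/(2\sigma_t^2))$, and Jensen's inequality gives $\kappa\le\frac2n\sum_t\sigma_t^{-2}$. By (9), any query $q$ determined by the trajectory satisfies, with probability at least $1-\delta$,

$$
|L_{\mathbf Z}(q)-L_P(q)|\le\sqrt{\frac{32}{n^2}\sum_t\sigma_t^{-2}+\frac8n\log\frac{19}\delta}.
$$

## IV. Bounds for Adaptive Statistical Queries

To keep all answers accurate at very high confidence, we use bounded noise, as in [5]. For an integer $m\ge1$, let

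$$
\chi_m(x)=\frac{\cos^{2m}(\pi x/2)}{I_m}\,1\{|x|<1\},\qquad I_j=\int_{-1}^1\cos^{2j}(\pi x/2)\,dx.
$$

This density is log-concave. For $m=1$, it minimizes the Fisher information among densities supported on $[-1,1]$ [22], and it has been proposed as privacy noise for that reason [23].

Given a scale $\tau>0$, the mechanism computes

$$
Y_t=L_{\mathbf Z}(q_t)+\tau\xi_t, \tag{10}
$$

where $\xi_1,\dots,\xi_k$ are independent with density $\chi_m$. It answers with a fixed function of $Y_t$.

We regard the mechanism and the analyst together as one algorithm with output $W=(Y_1,\dots,Y_k)$. Each $q_t$ is a function of $y_1,\dots,y_{t-1}$, defined arbitrarily on histories that cannot occur. In view of (4), set

$$
f(w\mid\theta)=\prod_{t=1}^k\frac1\tau\,\chi_m\Big(\frac{y_t-\bar q_t-\langle d_{q_t},\theta\rangle}\tau\Big).
$$

Integrating over $y_k,y_{k-1},\dots,y_1$ in this order shows that $f(\cdot\mid\theta)$ is a probability density for every $\theta$. For fixed $w$, it is a product of log-concave functions of $\theta$. The algorithm is therefore log-concave for every analyst and every $K$.

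**Theorem 2.** For the mechanism (10), every analyst, and all $K\ge2$ and $a\ge2$,

$$
\mathbb E\,e^{m(\kappa-\rho)}\le1,\qquad\text{where }\ \rho=\frac{\pi^2maK}{4}\cdot\frac{k}{n\tau^2}.
$$

Consequently, for all $x\ge0$,

$$
\mathbb P[\kappa>\rho+x/m]\le e^{-x}. \tag{11}
$$

*Proof:* We begin with a scalar estimate. For $X\sim\mathcal N(0,1)$ and $v\ge0$, we claim that

$$
\psi(v):=\mathbb E\,(1-vX^2)_+\ge\frac1{1+2v}. \tag{12}
$$

For $v\le1/2$, we have $\psi(v)\ge1-v\ge1/(1+2v)$. For larger $v$, note that

$$
\sqrt v\,\psi(v)=\frac1{\sqrt{2\pi}}\int_{-1}^1(1-y^2)\,e^{-y^2/(2v)}\,dy
$$

is nondecreasing in $v$. Since $\psi(1/2)\ge1/2$, we get $\psi(v)\ge1/(2\sqrt{2v})\ge1/(1+2v)$ for $v\ge1/2$. This proves (12).

Now condition on $(W,\tilde{\mathbf Z},\mathbf S)$, which fixes all queries and all noise values. Let

$$
x_t=\frac{\pi\xi_t}2,\qquad c_t=\cos x_t>0,\qquad u_t=\frac{\pi\langle d_{q_t},G\rangle}{2\tau}.
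$$

The ratio $R_{W,\mathbf S}(G)$ is a product of $k$ nonnegative factors. Suppose that $|u_t|<c_t$. Since $c_t\le\pi/2-|x_t|$, both $x_t+u_t$ and $x_t-u_t$ lie in $(-\pi/2,\pi/2)$, and the $t$th factor equals

$$
\Big(\frac{\cos(x_t+u_t)\cos(x_t-u_t)}{c_t^2}\Big)^m=\Big(1-\frac{\sin^2u_t}{c_t^2}\Big)^m\ge1-\frac{mu_t^2}{c_t^2}.
$$

If $|u_t|\ge c_t$, the last expression is nonpositive. In all cases, therefore,

$$
R_{W,\mathbf S}(G)\ge\prod_{t=1}^k\Big(1-\frac{mu_t^2}{c_t^2}\Big)_+ .
$$

The vector $(u_1,\dots,u_k)$ is centered Gaussian. By (4),

$$
2m\operatorname{Var}(u_t)\le b:=\frac{\pi^2maK}{8n\tau^2}.
$$

Lemma 2 and (12) now give

$$
e^{\kappa}\le\prod_{t=1}^k\Big(1+\frac b{\cos^2(\pi\xi_t/2)}\Big). \tag{13}
$$

The right-hand side of (13) depends only on the noise variables, which are independent. Wallis' recursion gives $I_{j-1}/I_j=2j/(2j-1)\le2$ for $j\ge1$. Hence

$$
\mathbb E\Big(1+\frac b{\cos^2(\pi\xi_t/2)}\Big)^m=\sum_{j=0}^m\binom mjb^j\,\frac{I_{m-j}}{I_m}\le(1+2b)^m .
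$$

Thus $\mathbb E\,e^{m\kappa}\le e^{2mbk}=e^{m\rho}$, and (11) follows from Markov's inequality. ∎

**Remark 2.** The same estimates control the conditional information density of [17], whose reference is the true conditional law of $W$ given $\tilde{\mathbf Z}$:

$$
\imath(W,\mathbf S\mid\tilde{\mathbf Z})=\log\frac{f(W\mid\mathbf S)}{\mathbb E_{\mathbf S'\sim P_{\mathbf S}}f(W\mid\mathbf S')}.
$$

By Markov's inequality, the event $\{\imath>\gamma\}$ has fibers of probability at most $e^{-\gamma}$. For $m=1$ and $K=a=2$, (8) and (11) then show that, with probability at least $1-\delta$,

$$
\imath(W,\mathbf S\mid\tilde{\mathbf Z})\le\frac{4\pi^2k}{n\tau^2}+6\log\frac5\delta .
$$

Each answer thus costs $O(1/(n\tau^2))$ nats, regardless of the confidence level.

### A. Sample Complexity Bounds

**Theorem 3.** Let $k\ge1$, let $\alpha,\delta\in(0,1)$, and suppose that

$$
n\ge\frac{100}{\alpha^2}\Big(\sqrt k+\log\frac6\delta\Big). \tag{14}
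$$

Consider the mechanism (10) with $m=1$, $\tau=\alpha/2$, and $A_t=Y_t$. Let $q_{k+1}$ be a further query, chosen after the last answer. For every $P$ and every analyst, with probability at least $1-\delta$,

$$
\max_{t\le k+1}|L_{\mathbf Z}(q_t)-L_P(q_t)|\le\frac\alpha2\qquad\text{and}\qquad\max_{t\le k}|A_t-L_P(q_t)|\le\alpha .
$$

*Proof:* Since $|A_t-L_{\mathbf Z}(q_t)|\le\alpha/2$ always holds, the first inequality implies the second. Take $K=a=2$, and let

$$
N=\frac{n\alpha^2}4\ge25\Big(\sqrt k+\log\frac6\delta\Big),\qquad r=\frac{\pi^2k}N+\log\frac2\delta .
$$

By (11), $\mathbb P[\kappa>r]\le\delta/2$. We apply (9) with $\ell=k+1$ and $\epsilon=\alpha/2$. Its last term is at most $\delta/2$ provided that

$$
\frac{16\pi^2k}N+8\log(k+1)+8\log\frac{152}{\delta^3}\le N .
$$

The three terms on the left are at most $7\sqrt k$, $8\sqrt k$, and $24\log(6/\delta)$, respectively, so the condition holds. ∎

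For the converse in $\delta$, the classical two-point argument suffices.

**Lemma 4.** For all $n,k\ge1$ and $\alpha\in(0,1/2)$, with $E(\alpha)$ as in (2),

$$
\delta^*(n,k,\alpha)\ge\max\Big\{\frac14e^{-2nE(\alpha)},\ \frac{1-2\alpha}{2(n+1)}\,e^{-nE(\alpha)}\Big\}. \tag{15}
$$

*Proof:* Let $\mathcal Z=\{0,1\}$, $q_1(z)=z$, and $P_\pm=\mathrm{Bern}(1/2\pm\alpha')$ with $\alpha<\alpha'<1/2$. No answer is accurate for both distributions, so

$$
\delta^*\ge\frac12\sum_{\mathbf z}\min\{P_+^n(\mathbf z),P_-^n(\mathbf z)\}.
$$

By continuity, this inequality also holds with $\alpha'=\alpha$, which we now assume. By the Cauchy–Schwarz inequality, the sum is at least

$$
\frac12\Big(\sum_{\mathbf z}\sqrt{P_+^n(\mathbf z)P_-^n(\mathbf z)}\Big)^2=\frac12(1-4\alpha^2)^n.
$$

This gives the first bound. For the second, there are at least $2^n/(n+1)$ strings with $\lfloor n/2\rfloor$ ones. Each has probability at least $2^{-n}(1-2\alpha)(1-4\alpha^2)^{n/2}$ under both distributions. ∎

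**Corollary 3.** Let $\alpha_0$ and $\delta_0$ be as in Lemma 3.

1. For fixed $\alpha\le\alpha_0$, uniformly over $k\ge1$ and $\delta\le\delta_0$,
$$n^*(k,\alpha,\delta)=\Theta\big(\sqrt k+\log(1/\delta)\big).$$
2. Uniformly over $\alpha\le1/4$, $k\ge1$, and $\delta\le e^{-\sqrt k}/4$,
$$n^*(k,\alpha,\delta)=\Theta\big(\log(1/\delta)/\alpha^2\big).$$

*Proof:* The upper bounds follow from Theorem 3. For $\alpha\le1/4$, we have $2E(\alpha)\le5\alpha^2$, so (15) gives $n^*\ge\log(1/(4\delta))/(5\alpha^2)$. In the first case, Lemma 3 also gives $n^*>\sqrt{k/c_0}$. ∎

In the second regime, $k$ adaptive queries cost only a constant factor more than a single query. The bound (1) exceeds (14) by a factor of order $\sqrt{\log(1/(\alpha\delta))}$ whenever $\log(1/\delta)\le\sqrt k$.

The guarantee for $q_{k+1}$ in Theorem 3 is post hoc generalization in the sense of [14]. Accurate mechanisms with this property need $\Omega(\sqrt k/\alpha^2)$ samples when $\alpha$ and $\delta$ are sufficiently small [14]. Within that class, (14) is therefore order-optimal in all three parameters.

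### B. The Error Exponent

Theorem 3 gives a positive exponent when $k=o(n^2)$, but not the best one. To reach the exponent in (15), we let $a$, $K$, and $m$ grow, and we pass $Y_t$ through a suitable map. The map returns the midpoint of a confidence set, a standard device in large-deviation estimation [24]. Let

$$
\Phi_\lambda(x,p)=\lambda x-\log(1-p+pe^\lambda).
$$

For $x,p\in[0,1]$, the supremum of $\Phi_\lambda(x,p)$ over $\lambda\in\mathbb R$ is the binary relative entropy $\mathrm{kl}(x\|p)$.

**Lemma 5.** Let $\alpha\in(0,1/2)$ and $0<\eta<E(\alpha)$. There exist a finite set $\Lambda\subset\mathbb R$, a number $\tau>0$, and a measurable map $A:\mathbb R\to[0,1]$ with the following property. If $x,p\in[0,1]$, $|y-x|\le\tau$, and $\max_{\lambda\in\Lambda}\Phi_\lambda(x,p)\le\eta$, then $|A(y)-p|\le\alpha$.

*Proof:* Consider the compact set

$$
\mathcal T=\{(x,p_1,p_2)\in[0,1]^3:|p_1-p_2|\ge2\alpha\}.
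$$

On $\mathcal T$, the log-sum and Cauchy–Schwarz inequalities give

$$
\begin{aligned}
\mathrm{kl}(x\|p_1)+\mathrm{kl}(x\|p_2)&\ge-2\log\Big(\sqrt{p_1p_2}+\sqrt{(1-p_2)(1-p_1)}\Big)\\
&\ge-\log\big(1-(p_1-p_2)^2\big)\ \ge\ 2E(\alpha).
\end{aligned}
$$

Hence the relatively open sets $\{\max_i\Phi_\lambda(x,p_i)>\eta\}$, indexed by $\lambda\in\mathbb R$, cover $\mathcal T$. Let $\Lambda$ index a finite subcover, and put $\Phi=\max_{\lambda\in\Lambda}\Phi_\lambda$ and $\lambda_*=\max_{\lambda\in\Lambda}|\lambda|$. By compactness, there is $\zeta>0$ such that $\max_i\Phi(x,p_i)\ge\eta+\zeta$ on $\mathcal T$.

Choose $\tau>0$ with $2\tau\lambda_*<\zeta$, and define

$$
\mathcal C(y)=\{p\in[0,1]:\Phi(x,p)\le\eta\text{ for some }x\in[0,1]\text{ with }|x-y|\le\tau\}.
$$

Let $p_1,p_2\in\mathcal C(y)$ have witnesses $x_1,x_2$. Since $\Phi$ is $\lambda_*$-Lipschitz in $x$, both $\Phi(x_1,p_1)$ and $\Phi(x_1,p_2)$ are smaller than $\eta+\zeta$. It follows that $|p_1-p_2|<2\alpha$.

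We may therefore take $A(y)=\frac12(\min\mathcal C(y)+\max\mathcal C(y))$, with $A(y)=1/2$ when $\mathcal C(y)$ is empty. The graph of $\mathcal C$ is compact, so the minimum and the maximum are semicontinuous on their compact domain, and $A$ is measurable. ∎

**Theorem 4.** Let $\alpha\in(0,1/2)$, and let $k_n\ge1$ satisfy $k_n/n^2\to0$. Then

$$
\lim_{n\to\infty}-\frac1n\log\delta^*(n,k_n,\alpha)=\frac12\log\frac1{1-4\alpha^2}.
$$

*Proof:* By (15), the limit superior is at most $E(\alpha)$. For the other direction, fix $0<\eta<E(\alpha)$, and take $\Lambda$, $\tau$, and $A$ from Lemma 5, with $\lambda_*=\max_{\lambda\in\Lambda}|\lambda|$. Also fix $a\ge2$, $K\ge2$, and $m\ge1$. None of these parameters depends on $n$.

We use the mechanism (10) with $A_t=A(Y_t)$. Since $|Y_t-L_{\mathbf Z}(q_t)|\le\tau$, Lemma 5 shows that an inaccurate answer can occur only on the event

$$
\mathcal B=\big\{\Phi_\lambda(L_{\mathbf Z}(q_t),L_P(q_t))>\eta\text{ for some }t\le k_n,\ \lambda\in\Lambda\big\}.
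$$

We compare $\mathcal B$ with an event whose fibers are small. This is symmetrization with a large ghost sample, as in [25]. Define

$$
M_{t,\lambda}=\prod_{i=1}^n\Big(\frac1K\sum_{j=1}^Ke^{\lambda q_t(\tilde Z_{ij})}\Big),\qquad U_{t,\lambda}=\frac{e^{n\lambda L_{\mathbf Z}(q_t)}}{M_{t,\lambda}},\qquad \eta'=\eta-\frac{e^{\lambda_*}}K,
$$

and let $\mathcal E=\{\max_{t,\lambda}U_{t,\lambda}\ge e^{n\eta'}/2\}$. For fixed $w$ and $\tilde{\mathbf z}$, each $U_{t,\lambda}$ has mean one under $P_{\mathbf S}$. By Markov's inequality and the union bound, the fibers of $\mathcal E$ have probability at most

$$
\beta=2k_n|\Lambda|e^{-n\eta'}.
$$

We claim that $\mathbb P[\mathcal B]\le2\,\mathbb P[\mathcal E]$. Condition on a value of $(W,\mathbf Z,J_1,\dots,J_n)$ for which $\mathcal B$ occurs, and let $(t,\lambda)$ be the first pair witnessing it. Put $p=L_P(q_t)$ and $\mu=1-p+pe^\lambda$, so that $\mu\ge\min\{1,e^\lambda\}$. By convexity of the exponential, $\mathbb E_Pe^{\lambda q_t(Z)}\le\mu$. The unselected entries are still i.i.d. with law $P$, so the conditional mean of $M_{t,\lambda}$ is at most

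$$
\Big(\frac{\max\{1,e^\lambda\}}K+\mu\Big)^n\le\mu^n\exp\Big(\frac{ne^{\lambda_*}}K\Big).
$$

With conditional probability at least $1/2$, the variable $M_{t,\lambda}$ is at most twice the right-hand side. In that case,

$$
U_{t,\lambda}\ge\frac12\exp\Big(n\Phi_\lambda(L_{\mathbf Z}(q_t),p)-\frac{ne^{\lambda_*}}K\Big)\ge\frac12e^{n\eta'},
$$

which proves the claim.

Now apply Corollary 1 with $r=\rho+n\eta/m$, and use (11) with $x=n\eta$. For every instance space, distribution, and analyst, we obtain

$$
\mathbb P[\mathcal B]\le2e^{-n\eta}+24\,e^{2\rho+2n\eta/m}\big(2k_n|\Lambda|e^{-n\eta'}\big)^{1-1/a}.
$$

Because $k_n=o(n^2)$, both $\rho$ and $\log k_n$ are $o(n)$. Therefore,

$$
\liminf_{n\to\infty}-\frac1n\log\delta^*(n,k_n,\alpha)\ge\min\Big\{\eta,\ \Big(1-\frac1a\Big)\Big(\eta-\frac{e^{\lambda_*}}K\Big)-\frac{2\eta}m\Big\}.
$$

The number $\lambda_*$ depends only on $\alpha$ and $\eta$. Letting $a,K,m\to\infty$ shows that the limit inferior is at least $\eta$. Letting $\eta\uparrow E(\alpha)$ completes the proof. ∎

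The condition $k_n=o(n^2)$ cannot be relaxed to $k_n=O(n^2)$. For $\alpha\le\alpha_0$ and $k_n\ge c_0n^2$, Lemma 3 shows that the failure probability does not even tend to zero.

## V. Conclusion

We have shown that, for statistical queries, the number of adaptive rounds and the confidence level contribute additively to the sample complexity. At fixed accuracy, any subquadratic number of adaptive queries can be answered with exactly the error exponent of one query. The proofs use the reduction of [17] from single-draw generalization to the tail of the conditional information density. The supersample makes the likelihood of an adaptive transcript log-concave in a sub-Gaussian selector, and this allows the tail to be bounded without passing through differential privacy.

Several questions are left open. When $k/n^2$ tends to a small positive constant, Theorem 3 shows that the exponent is positive, but we have not determined its value. Our argument also uses the affine representation (4), so it does not cover general low-sensitivity queries, to which (1) does apply. Finally, on a small instance space, far more than $n^2$ queries can be answered [3]. Whether the exponent $E(\alpha)$ remains achievable throughout that range is not settled by our results.
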